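# Saturation Thresholds of Continuous-Time Sigmoidal Networks with Modulated Time Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Beer and Daniels estimate the effective dimensionality of a random continuous-time sigmoidal network with an interval test that ignores the time constants. This paper determines how far that test can be improved in large networks. We take $N$ elements with coupling weights uniform on $[-w,w]$, biases uniform on $[-\Theta,\Theta]$ and bounded self-weights, and we fix $\rho=Nw/(4\Theta)$ as $N\to\infty$. With high probability, the test saturates almost every element if $\rho<1$ and none if $\rho>1$. We prove that no criterion valid for time-varying time constants has a better threshold: for $\rho>1$, a suitable modulation makes every element switch on and off forever. We also find how much modulation this takes. If $\rho>1$ and the time constants vary in $[1,\kappa]$, the number of elements that can be kept out of saturation has logarithm $\min\{\log N,\sqrt{(18/5)\log\rho\,\log\kappa}\}+o(\log N)$. If they do not vary, only $N^{o(1)}$ elements escape saturation, however widely the time constants are spread.

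## 1. Introduction

Neurons and genes respond to their inputs over a limited range. An element held far outside that range stays off or on, and adds no degree of freedom to the behavior of its network. A standard setting for studying this effect is the continuous-time sigmoidal network (CTSN)

$$\tau_i\dot y_i=-y_i+\sum_{j=1}^N w_{ij}\,\sigma(y_j+\theta_j),\qquad \sigma(z)=\frac1{1+e^{-z}}. \tag{1.1}$$

Beer [1] divided CTSN parameter space into regions according to the number $M$ of elements that escape saturation. Beer and Daniels [2] calculated the probabilities $P(\tilde{\mathcal R}^N_M)$ of these regions under uniform sampling. They found that $M=N$ becomes dominant as $N$ grows, and that a wider bias range delays this. Both papers rest on an interval test: bound the input to each element, remove the elements that the bounds force off or on, and repeat.

The test appears wasteful, since it supposes that all remaining elements can conspire against any given one. However, it never refers to the time constants. Its reasoning concerns only the direction in which each variable moves. It is therefore unaffected if the time constants change over time, as they do in gated recurrent networks [3]. Can a finer analysis of the same information saturate more elements? If not, how much must be known about the time constants in order to do better?

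The closest earlier optimality result that we know is due to Chatain, Haar, Kolčák and Paulevé [4]. They show that an interval-like semantics of a Boolean network captures exactly the behavior of its multivalued refinements, where the refinement may be chosen to suit the trajectory. Here the weights, biases and coupling function are given, and only the speeds may be chosen. Adversarial scheduling is known to produce oscillations in game dynamics [5], and small subnetworks produce cycles in large random network games [6]. These results do not say how much of a network can take part, or what range of speeds is needed. Gated random networks have been studied by mean-field methods [3], which describe typical rather than worst-case modulation.

This paper answers both questions for large, fully connected networks with sampling ranges symmetric about 0. The threshold of the test is exactly right, including its constant, if the time constants may be modulated freely. Reaching it takes a ratio $\kappa$ between the slowest and fastest time constants with

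$$\log\kappa\sim\frac5{18}\,\frac{\log^2N}{\log\rho},\qquad \rho=\frac{Nw}{4\Theta}>1\ \text{ fixed}.$$

We also determine the exponent of the effective dimensionality for every smaller $\kappa$, and for unmodulated time constants of any size.

## 2. Preliminaries

Put $z_i=y_i+\theta_i$, $x_i=\sigma(z_i)$ and $h_i(x)=\theta_i+(Wx)_i$. With modulated time constants, (1.1) becomes

$$\tau_i(t)\,\dot z_i=h_i(x)-z_i. \tag{2.1}$$

The coupling weights are independent and uniform on $[-w,w]$. The biases are independent of them and of each other, and uniform on $[-\Theta,\Theta]$. The self-weights may be any fixed numbers, or be sampled independently, in a range $[-\bar w,\bar w]$ with $\bar w\ge w$. Both $w$ and $\bar w$ are constants. "With high probability" (w.h.p.) means with probability tending to 1 as the network grows. Logarithms are natural, and $C,c$ denote positive constants.

*2.1 Three Measures of Dimensionality*

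The test of [1, 2] starts with every element ACTIVE. It bounds $\theta_i+\sum_{j\ne i}w_{ij}x_j$ by letting ACTIVE outputs range over $[0,1]$ and fixing the others at 0 or 1. Element $i$ is declared ON if the lower bound exceeds $\tilde I_R(w_{ii})$, and OFF if the upper bound is below $\tilde I_L(w_{ii})$. We need only the fact that these two thresholds are bounded. Let $M_{\rm test}$ be the number of elements still ACTIVE when nothing more changes.

For $1\le\kappa<\infty$, a *$\kappa$-solution* is a solution of (2.1), from any initial state, with measurable time constants $\tau_i(t)\in[1,\kappa]$. An element is *saturated* if its output eventually stays above $1-1/N$ on every $\kappa$-solution, or eventually stays below $1/N$ on every $\kappa$-solution. Let $M^+_\kappa$ be the number of elements that are not saturated.

An element *swings* on a solution if its output is below $0.1$ at arbitrarily late times and above $0.9$ at arbitrarily late times. Let $M^-_\kappa$ be the largest number of elements that swing on a single $\kappa$-solution. Clearly $M_\kappa^-\le M_\kappa^+$. Our upper bounds concern $M^+_\kappa$ and our lower bounds concern $M^-_\kappa$, so the results do not depend on where between these notions one places "activity".

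*2.2 Samples*

We will pass to subnetworks, so we work in a slightly larger class. A *sample* is an $n$-element network as above, with $nw/(4\Theta)\to\rho\in(0,\infty)$, whose biases are shifted by deterministic offsets of absolute value at most $n^{0.6}$. A *forcing* is a continuous term $\xi_i(t)$, with $|\xi_i|\le1$, added to the right side of (2.1).

We often use Hoeffding's inequality in the following form. A sum of at most $m$ independent, centered, uniformly bounded terms exceeds $m^{0.6}$ in absolute value with probability at most $2e^{-cm^{0.2}}$. In particular, w.h.p.

$$\#\{i:|\theta_i|\le a\}=\min\{n,\,na/\Theta\}+O(n^{0.6})\quad\text{for all }a\ge0. \tag{2.2}$$

Let $V$ be the matrix with entries $|w_{ij}|-w/2$. The next estimate is derived in Appendix A.1.

**Lemma 1.** *W.h.p. the following holds for $X=W$ and $X=V$. If $m\ge1$, $\|v\|_\infty\le1$, $\|v\|_1\le m$ and $b\ge C\sqrt{m\log n}$, then at most $Cm^2b^{-2}\log n$ coordinates of $Xv$ have absolute value $b$ or more.*

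Write $n_*=n^{2/3}\log n$. By Lemma 1, for every $v\in[-1,1]^n$, at most $n_*$ coordinates of $Wv$ or of $Vv$ exceed $n_*$ in absolute value. Together with (2.2), this shows that for all $x\in[0,1]^n$ and $a\ge0$,

$$\#\{i:|h_i(x)|\le a\}\le\Big(\frac{4\rho}{w}+o(1)\Big)a+Cn_*,\qquad \#\{i:h_i(x)\theta_i\le0\}\le Cn_*. \tag{2.3}$$

## 3. Overall Approach

In the following theorems $\rho$ is fixed, $\Theta=Nw/(4\rho)$, and $N\to\infty$.

**Theorem 1.**

*(a) If $\rho<1$, then w.h.p. $M_{\rm test}\le CN^{2/3}\log N$. For every fixed $a>0$, w.h.p. $M^+_\kappa\le N^a$ for all $\kappa$.*

*(b) If $\rho>1$, $\varepsilon>0$ and $\log\kappa\ge(\frac5{18}+\varepsilon)\log^2N/\log\rho$, then w.h.p. $M^-_\kappa=M_{\rm test}=N$. This remains true for any smaller $\Theta$, including a fixed one.*

So wherever $\rho>1$, a criterion that is valid for modulated time constants cannot certify even one saturated element.

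**Theorem 2.** *If $\rho>1$ and $\kappa=\kappa(N)\ge1$ is any sequence, then, for both choices of sign,*

$$\frac{\log(1+M^\pm_\kappa)}{\log N}-\min\left\{1,\ \frac{\sqrt{\tfrac{18}{5}\log\rho\,\log\kappa}}{\log N}\right\}\longrightarrow0\quad\text{in probability.}$$

In particular, the constant $5/18$ cannot be lowered.

**Theorem 3.** *For every fixed $\rho>0$ and $a>0$, w.h.p. there is a set of at least $N-N^a$ elements that are saturated, in the sense of Section 2.1, across all initial states and all choices of constant $\tau_1,\dots,\tau_N>0$.*

The following picture guides the proofs. If we can set $s$ outputs at will, we can shift the input of any one further element by about $ws/4$. This brings about $\rho s$ elements within reach, so control spreads up a ladder whose levels grow by a factor $\rho$. Different elements need nearly orthogonal settings of the lower levels, and so must be served one at a time. A level of size $s$ therefore costs a factor of about $s$ in time. Finally, the top level can hold about $N^{2/3}$ elements exactly at threshold, which makes the ladder below that size cheap. The logarithm of the total cost is

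$$\frac{\log^2N-\log^2N^{2/3}}{2\log\rho}=\frac5{18}\,\frac{\log^2N}{\log\rho}.$$

Section 4 builds the ladder. Section 5 shows that no modulation is more efficient. Section 6 applies both results to subnetworks and proves the theorems.

## 4. Constructing a Modulation

*4.1 Moves and Tours*

Fix $\delta\in(0,0.01]$. A *move* of element $i$ in direction $\pm$ is a directed segment in $[\delta,1-\delta]^n$, parallel to the $i$th axis, along which

$$\pm\big(h_i(x)-\sigma^{-1}(x_i)\big)\ge3.$$

A *tour* is a closed sequence of moves that includes, for every $i$, a move taking $x_i$ from $\delta$ to $1-\delta$.

**Lemma 2.** *Suppose that $|\theta_i|\le Cn$ for all $i$, that $n$ is large, and that there is a tour with $P$ moves. If $\kappa\ge n^4P$, then under any forcing the time constants can be switched between $1$ and $\kappa$ so that $z$ follows the tour repeatedly, with error at most $n^{-2}$ in each coordinate. Every element then swings.*

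*Proof.* Start on the tour. To execute a move of element $i$, set $\tau_i=1$ and all other time constants to $\kappa$, and wait until $z_i$ reaches its target. If it is already past the target, skip the move. This does not increase its error.

While all errors are at most $n^{-2}$, the moving coordinate has speed at least 1 in the required direction. Each move therefore takes time at most $C$, during which the other coordinates drift by at most $Cn/\kappa$. Every element has a full-length move in each lap, and that move resets its error to zero. Hence errors never exceed $CnP/\kappa<n^{-2}$. Speeds are bounded, so the duration of a lap is bounded below and the solution is defined for all time. ∎

**Proposition 3.** *Let $\rho>1$ and $\varepsilon>0$. Let the weights be as in Section 2, and let the biases be independent of them. Suppose that w.h.p., for every $r$, the $r$th smallest $|\theta_i|$ is at most*

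$$(1+o(1))\frac{wr}{4\rho}+Cn^{0.6}. \tag{4.1}$$

*Then, for a suitable constant $\delta$, w.h.p. there is a tour with at most $\exp\big((\frac5{18}+\varepsilon)\log^2n/\log\rho\big)$ moves.*

By (2.2), samples satisfy (4.1), and shrinking all the biases preserves it. The rest of this section proves the proposition. We use two classical kinds of estimate, derived in Appendices A.2 and A.3.

**Lemma 4.** *There is $c>0$ with the following property. Let $X$ be a $k\times m$ matrix of independent uniform variables on $[-w,w]$, with $k\le cm$. With probability at least $1-2e^{-cm}$, every $b\in\mathbb R^k$ equals $Xe$ for some $e$ with $\|e\|_\infty\le\|b\|_2/(cm)$.*

**Lemma 5.** *Any $Q$ vectors in $[-1,1]^n$ can be ordered so that each partial sum is close to $t$ times the total, for some $t\in[0,1]$ depending on the partial sum. The error in coordinate $r$ is at most $4r\lceil\log_2Q\rceil$.*

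Choose $\beta\in(1,\rho)$ and an integer $R\ge 2$ such that

$$\frac{5}{18\log\beta}+\frac1{\log R}<\frac{5/18+\varepsilon}{\log\rho}. \tag{4.2}$$

Then choose $\delta$ with $1-8\delta>\beta/\rho$, and finally a large integer $g$. We show that the construction fails with a probability whose limit superior, as $n\to\infty$, tends to 0 as $g\to\infty$. This suffices, because the conclusion does not involve $g$. In this section $C$ and $c$ do not depend on $g$.

*4.2 The Seed and the Blocks*

List the elements by increasing $|\theta_i|$. Divide the first $2gK$ into $K$ groups, each with two halves $S_+$ and $S_-$ of size $g$. Call a group *good* if

- all weights from $S_+$ to $S_-$ are at least $w/2$;
- all weights from $S_-$ to $S_+$ are at most $-w/2$;
- all coupling weights within either half have absolute value at most $w/100$.

Take $K=K(g)$ so large that some group is good with probability at least $1-1/g$. The first good group is the *seed*.

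Relabel the elements so that the seed comes first, with $S_-=\{1,\dots,g\}$, and the other $K-1$ groups come last. The remaining elements keep their order. Then (4.1), with $r=i$, bounds $|\theta_i|$. Condition on the biases and on the weights inside each of the $K$ groups. All other coupling weights remain independent and uniform.

Let $s_0=2g$. Put $s_l=Rs_{l-1}$ up to the first index $l_0$ with $s_{l_0}\ge n^{2/3}/\log n$. Continue with integers satisfying $s_l/s_{l-1}=\beta+o(1)$ and ending exactly at $s_L=n$. Define the blocks

$$B_0=S_+,\qquad B_l=\{s_{l-1}+1,\dots,s_l\}\quad(1\le l\le L).$$

We call $\{1,\dots,s_{l_0}\}$ the *core*.

We next use the top block to place the whole core at threshold. At the state $(\frac12,\dots,\frac12)$, the core inputs are w.h.p. $O(s_{l_0})$. Their Euclidean norm is thus $O(s_{l_0}^{3/2})=o(n)$. Apply Lemma 4 to the core rows and the columns in $B_L$. It gives a *base state* $x^\circ$, equal to $\frac12$ outside $B_L$ and within $\frac14$ of $\frac12$ on $B_L$, at which the core inputs vanish.

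This state depends only on the biases and the core rows. Hoeffding's inequality therefore gives $|(Wx^\circ)_i|\le Cn^{0.6}$ for every other row, since each row has only boundedly many conditioned entries. So for $i\in B_l$,

$$h_i(x^\circ)=0\quad(l\le l_0),\qquad |h_i(x^\circ)|\le(1+o(1))\frac{\beta}{\rho}\,\frac{w s_{l-1}}4\quad(l>l_0). \tag{4.3}$$

The first equality also holds on $S_-$.

*4.3 Pushing One Element*

For a state $x$, let $d^k$ be the restriction of $x-x^\circ$ to $B_k$, extended by zero. A displacement of one block must not disturb the blocks that control it. For $1\le k<L$, put

$$\Delta_k(r)=\begin{cases}0,&r\le s_k^{3/4},\\ s_k^{0.6},&r>s_k^{3/4}.\end{cases}$$

Let $\mathcal K_k$ be the set of vectors $d$ supported on $B_k$ such that

$$\|d\|_\infty\le\tfrac12-\delta,\qquad |(Wd)_r|\le\Delta_k(r)\ \text{ for all }r\le s_k.$$

Define $\mathcal K_0$ by the first condition alone. All these sets are convex and symmetric.

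Let $i\in B_l$ with $l\ge1$. Call $k<l$ *usable* for $i$ if $s_k\ge\delta s_{l-1}$. For each usable $k$ we find $p^{i,k}\in\mathcal K_k$ with

$$(Wp^{i,k})_i\ge(\tfrac12-3\delta)\sum_{j\in B_k}|w_{ij}|\ge(\tfrac12-3\delta)(1-\delta)\frac w2|B_k|. \tag{4.4}$$

Start from the vector with entries $(\frac12-2\delta)\operatorname{sgn}w_{ij}$ on $B_k$. For $k=0$ this vector will do. For $k\ge1$ it is independent of the rows $r\le s_k^{3/4}$, so its effect on each of them is at most $s_k^{0.6}$. The Euclidean norm of this effect is at most $s_k^{0.975}$. Lemma 4 cancels it by a correction on $B_k$ of size at most $Cs_k^{-0.025}\le\delta$ in each coordinate.

The corrected vector is still independent of the rows with $s_k^{3/4}<r\le s_k$. Its effect on each of those rows is therefore at most $s_k^{0.6}$, and it belongs to $\mathcal K_k$. The first inequality in (4.4) is now immediate, and the second is another application of Hoeffding's inequality. We also require

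$$\Big|\sum_{j\in S_-}w_{ij}\Big|\le s_l^{0.6}\qquad(i\in B_l,\ l\ge1). \tag{4.5}$$

None of these estimates involves a conditioned coupling weight. A given $k$ is usable for at most $Cs_k$ elements. The total failure probability is thus at most $\sum_kCs_k^2e^{-cs_k^{0.2}}$, which tends to 0 as $g\to\infty$.

Let $p^i$ be the sum of $p^{i,k}$ over the usable $k$. The usable blocks always contain at least $s_{l-1}/2$ elements, and at least $(1-\delta)s_{l-1}$ when $l>l_0$. Hence $(Wp^i)_i\ge ws_{l-1}/10$ in all cases, and $(Wp^i)_i\ge(1-8\delta)ws_{l-1}/4$ when $l>l_0$. Comparing with (4.3), we obtain

$$(Wp^i)_i-|h_i(x^\circ)|\ge cs_l\qquad(i\in B_l,\ l\ge1). \tag{4.6}$$

*4.4 Climbing the Ladder*

Say that blocks $0,\dots,l$ are *at rest* if $x=1-\delta$ on $S_-$ and $d^k\in\mathcal K_k$ for $k\le l$. Say that a state is *quiet above $l$* if, for all $r\le s_l$,

$$\Big|\sum_{k>l}(Wd^k)_r\Big|\le\bar w+\sum_{l<k<L}\Big(\Delta_k(r)+\frac r{\log^2n}\Big). \tag{4.7}$$

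The sizes $s_k$ grow geometrically, and $\Delta_k(r)$ vanishes unless $s_k<r^{4/3}$. So the right side of (4.7) is at most

$$\bar w+Cr^{0.8}+Cr/\log n. \tag{4.8}$$

**Lemma 6.** *Let $0\le l<L$, and suppose that the state is quiet above $l$. Any rest position of blocks $0,\dots,l$ can be turned into any other by at most $P_l$ moves of the elements $1,\dots,s_l$. Here $P_0=5g$ and $P_l=(s_l\log^5n)P_{l-1}$.*

*Proof.* Let $l=0$. Suppose that one half of the seed is entirely at $\delta$ or entirely at $1-\delta$. Relative to the base state, it contributes at least $gw/5$ in absolute value to the input of each element in the other half. That element's own half contributes at most $gw/200+\bar w$, and the higher blocks contribute at most (4.8). Also $|\sigma^{-1}(x_i)|\le\log(1/\delta)$.

For large $g$ we can therefore do the following, one element at a time: lower $S_+$ to $\delta$, lower $S_-$ to $\delta$, raise $S_+$ to $1-\delta$, raise $S_-$ to $1-\delta$, and lower $S_+$ to the desired position. This takes at most $5g$ moves.

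Now let $l\ge1$. Divide the required change of each coordinate in $B_l$ into $\lceil\log^4n\rceil$ equal steps. Each step changes every input by at most $\bar w/\log^4n$. Order the steps by Lemma 5, applied to their effects on the inputs. Both endpoints lie in $\mathcal K_l$, so throughout the process

$$|(Wd^l)_r|\le\Delta_l(r)+r/\log^2n\qquad(r\le s_l).$$

The state is thus always quiet above $l-1$. Moreover, blocks $l,\dots,L$ together shift the input of any element $r\le s_l$ by at most (4.8).

Before a step of element $i$ in direction $\pm$, use the induction hypothesis to bring the lower blocks to the displacement $\pm p^i$. By (4.5), (4.6) and (4.8), along the step we have

$$\pm\big(h_i(x)-\sigma^{-1}(x_i)\big)\ge cs_l-s_l^{0.6}-\bar w-Cs_l^{0.8}-\frac{Cs_l}{\log n}-\log\frac1\delta\ge3, \tag{4.9}$$

provided that $g$ and $n$ are large. So the step is a move. After the last step, bring the lower blocks to their desired position. With $Q=|B_l|\lceil\log^4n\rceil$, we have used at most $Q(P_{l-1}+1)+P_{l-1}\le P_l$ moves. ∎

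*4.5 Assembling the Tour*

Start with every $d^k=0$ and with $S_-$ at $1-\delta$. Run the seed once through the cycle in Lemma 6, returning to the start.

Then treat each $i\in B_l$, $l\ge1$, in turn. Move $x_i$ down to $\delta$, up to $1-\delta$, and back to $x_i^\circ$. Precede each of these moves by setting the lower blocks to the appropriate $\pm p^i$, and afterwards return them to the start. Only one coordinate in blocks $l,\dots,L$ is displaced, so the state is quiet above $l-1$ and (4.9) applies.

The result is a tour with $P\le CnP_{L-1}$ moves. Since $L=O(\log n)$,

$$\log P\le\sum_{l<L}\log s_l+O(\log n\log\log n)\le\Big(\frac1{\log R}+\frac{1-(2/3)^2}{2\log\beta}+o(1)\Big)\log^2n.$$

The first term in parentheses accounts for the core and the second for the other blocks. By (4.2), this proves Proposition 3.

## 5. Bounding the Effect of Modulation

Let $x^*_i$ equal 1 if $\theta_i>0$ and 0 otherwise.

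**Proposition 7.** *Consider a sample in any one of the following cases:*

*(a) $\rho<1$, and $\kappa$ is arbitrary;*

*(b) $\rho>1$, and $\log\kappa\le(\frac5{18}-\varepsilon)\log^2n/\log\rho$ for a fixed $\varepsilon>0$;*

*(c) the time constants are arbitrary positive constants.*

*There is a constant $\alpha\in[0.9,1)$ such that the following holds w.h.p. On every solution, under every forcing, each element with $|\theta_i|>n^\alpha$ eventually satisfies $(2x_i^*-1)z_i\ge n^\alpha/2$.*

Write $H_i(t)=h_i(x(t))+\xi_i(t)$ for the total input, and put

$$D=\limsup_{t\to\infty}\|x(t)-x^*\|_1.$$

W.h.p. $\|Wx^*\|_\infty\le n^{0.6}$, because $x^*$ is independent of $W$. So eventually $|H_i-\theta_i|\le n^{0.6}+C(D+1)$. It therefore suffices to prove that $D\le n^{\alpha_0}$ for a constant $\alpha_0<1$. From now on we work on the event that the estimates of Section 2.2 hold. After discarding a transient, we may also assume that $|z_i|\le Cn$.

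Let $\hat x_i$ be the value of $\sigma$ at $z_i$ clipped to $[-\log n,\log n]$. Then $|\hat x_i-x_i|\le1/n$, so $H_i=h_i(\hat x)+O(1)$. For a time interval $T$, define

$$\Gamma(T)=\{i:|H_i(t)|\le\log n\text{ for some }t\in T\}.$$

If $j\notin\Gamma(T)$, then $\hat x_j$ is monotone on $T$. For example, if $H_j>\log n$ throughout $T$, then $z_j$ increases whenever $z_j\le\log n$.

*5.1 Below the Threshold*

Let $\rho<1$. Suppose that a set $S$ and a state $\bar x\in[0,1]^n$ satisfy

$$|h_i(\bar x)|\le\frac12\sum_{j\in S}|w_{ij}|+O(\log n)\quad\text{for all }i\in S. \tag{5.1}$$

The first term on the right equals $\frac w4|S|+\frac12(V\mathbf 1_S)_i$. For all but $n_*$ rows, this is at most $\frac w4|S|+n_*$. By (2.3), $|S|\le(\rho+o(1))|S|+Cn_*$, and hence $|S|\le Cn_*$.

Given a solution, let $S$ consist of the elements with $|H_i|\le\log n$ at arbitrarily late times. For every other element, $\hat x_j$ converges to $\sigma(\pm\log n)$, with the eventual sign of $H_j$. Take $\bar x$ to be $\frac12$ on $S$ and this limit elsewhere. Then (5.1) holds, so $|S|\le Cn_*$. The second part of (2.3) now gives $D\le Cn_*$, which proves case (a).

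The final ACTIVE set of the test also satisfies (5.1), with $\bar x$ equal to $\frac12$ on that set and to the assigned value elsewhere. So $M_{\rm test}\le Cn_*$ as well.

*5.2 Finding Shorter Windows*

For a compact time interval $T$, put

$$\Omega(T)=\sum_j\Big(\max_T\hat x_j-\min_T\hat x_j\Big).$$

Call $T$ an *$m$-window* if $|\Gamma(T)|\ge m$ and $\Omega(T)\le12m$. In time $n^{-2}$, each input changes by $O(1)$. So (2.3) gives

$$|\Gamma(T)|\le Cn_*\quad\text{whenever }|T|\le n^{-2}. \tag{5.2}$$

**Lemma 8.** *Fix $\gamma>\rho>1$. If $n_*\log n\le m\le n$, then every $m$-window $T$ contains an $(m/\gamma)$-window of length at most $C|T|\log n/m$.*

*Proof.* Put $m'=m/\gamma$. Cut $T$ into consecutive closed pieces $T_1,\dots,T_q$, ending each piece at the first moment when its set $\Gamma$ has at least $m'$ elements. The last piece may be incomplete. By (5.2), $q$ is finite. Applying (5.2) to the right endpoint of a piece also gives $|\Gamma(T_p)|\le m'+Cn_*=(1+o(1))m'$.

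We first show that $q\ge cm/\log n$. Let $t_0$ be the left endpoint of $T$. Fix a small constant $\eta>0$ and a piece $T_p$, and write $S=\Gamma(T_p)$. For $t\in T_p$, decompose

$$\hat x(t)-\hat x(t_0)=v(t)+u(t),$$

where $v_j(t)=\hat x_j(t)-\frac12$ for $j\in S$ and $v_j(t)=0$ otherwise. We have

$$|(Wv(t))_i|\le\frac w4|S|+\frac12(V\mathbf 1_S)_i.$$

By Lemma 1, $|(V\mathbf 1_S)_i|\le\eta m$ for all but $O(\log n)$ rows.

The path $u(t)$ is constant on $S$ and monotone in every other coordinate. Its $\ell_1$ length is therefore at most $12m$. Also $\|u(t)\|_\infty\le1$ and $\|u(t)\|_1\le13m$. Choose at most $12/\eta+1$ points on this path so that the whole path lies within $\ell_1$ distance $\eta m$ of them. Apply Lemma 1, with $b=\eta m$, to each of these points. Outside $O(\log n)$ exceptional rows, we obtain

$$|H_i(t)-h_i(\hat x(t_0))|\le\frac w4m'+C\eta m\quad\text{for all }t\in T_p,$$

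where $C$ does not depend on $\eta$.

Consider an element of $\Gamma(T)$ that is not exceptional for any piece. It satisfies $|h_i(\hat x(t_0))|\le\frac w4m'+C\eta m+\log n$. By (2.3), there are at most $(\rho/\gamma+C\eta+o(1))m$ such elements. For small $\eta$, at least $cm$ elements of $\Gamma(T)$ must therefore be exceptional for some piece. Hence $q\ge cm/\log n$.

We next control $\Omega$ on the pieces. Suppose that $j$ belongs to $\Gamma(T_p)$ for exactly $k$ values of $p$. The other pieces form at most $k+1$ runs, and $\hat x_j$ is monotone on each run. So the oscillations of $\hat x_j$ on the pieces add up to at most $2k$ plus its oscillation on $T$. Summing over $j$, and using $q\to\infty$, gives

$$\sum_p\Omega(T_p)\le2\sum_p|\Gamma(T_p)|+12m\le3(q-1)m'.$$

Among the first $q-1$ pieces, at most a quarter have $\Omega>12m'$, and at most half are longer than $2|T|/(q-1)$. Any of the remaining pieces is the required window. ∎

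We now prove case (b). Choose $\alpha_0\in(2/3,1)$ and $\gamma>\rho$ such that

$$\frac{\alpha_0^2-4/9}{2\log\gamma}>\frac{5/18-\varepsilon}{\log\rho}. \tag{5.3}$$

Suppose that $D>n^{\alpha_0}$. Choose a late interval $T$ of length $\kappa\log^2n$ on which $\|\hat x-x^*\|_1\le1.1D$, and at whose right endpoint $\|\hat x-x^*\|_1\ge0.9D$.

An element outside $\Gamma(T)$ has had time to relax. At the right endpoint it satisfies $|z_j|\ge\log n-1$, with the sign of $H_j$. By (2.3), this is the sign of $\theta_j$ for all but $Cn_*$ elements. It follows that $m:=|\Gamma(T)|\ge0.8D$. Monotonicity outside $\Gamma(T)$ gives $\Omega(T)\le m+2.2D\le4m$. So $T$ is an $m$-window.

Apply Lemma 8 with the sizes $m_k=m\gamma^{-k}$ for as long as $m_k\ge n_*\log n$. By (5.2), the last window obtained is still longer than $n^{-2}$. Therefore

$$\log(\kappa\log^2n)\ge\sum_k\log\frac{m_k}{C\log n}-2\log n\ge\Big(\frac{\alpha_0^2-4/9}{2\log\gamma}-o(1)\Big)\log^2n.$$

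By (5.3), this contradicts the assumption on $\kappa$. So $D\le n^{\alpha_0}$.

*5.3 Unmodulated Time Constants*

For case (c), let $k_\tau(s)=\tau^{-1}e^{-s/\tau}$ for $s>0$, and extend all functions as constants to the times before the end of the transient. Up to terms that vanish as $t\to\infty$, which we omit,

$$y_i=z_i-\theta_i=k_{\tau_i}*\big((Wx)_i+\xi_i\big).$$

W.h.p. the operator norm satisfies $\|W\|\le C\sqrt n$ [7, Theorem 4.4.5]. So the functions $F_j=((Wx)_j+\xi_j)^2$ satisfy $\sum_jF_j\le Cn^2$ at all times.

Put $d=x-x^*$ and $a=n^{2/3}$. All but $Ca$ elements have $|\theta_j|\ge a$. For these elements, Jensen's inequality gives

$$|d_j|\le4a^{-2}y_j^2+e^{-a/2}\le4a^{-2}\,k_{\tau_j}*F_j+1/n. \tag{5.4}$$

Fix $\tau>0$. If $\tau_j\le\tau$, then $k_\tau*k_{\tau_j}\le2k_{2\tau}*k_{\tau_j}\le4k_{2\tau}$. If $2^{l-1}\tau<\tau_j\le2^l\tau$, then $k_\tau*k_{\tau_j}\le2k_\tau*k_{2^l\tau}$. Within each of these groups, the bounding kernel does not depend on $j$. We can therefore sum (5.4) over a group, obtaining at most $Cn^2/a^2=Ca$. Using $O(\log n)$ groups, we find

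$$\sum_{j:\,\tau_j\le n^2\tau}k_\tau*|d_j|\le Ca\log n.$$

For $\tau_j>n^2\tau$, the bound $|\dot d_j|\le Cn/\tau_j$ gives $|k_\tau*d_j-d_j|\le C/n$. Taking $\tau=\tau_i$, we conclude that

$$y_i(t)=(W'd(t))_i+O(a\log n),$$

where $W'$ retains only the entries $w_{ij}$ with $\tau_j>n^2\tau_i$.

Appendix A.4 shows that $\|W'\|\le C\|W\|\log n$ for every choice of time constants. Hence $\|W'd\|_2\le Cn\log n$, and at any late time all but $Ca$ elements have $|y_i|\le Ca\log n$. By (2.2), $D\le Ca\log n$. This completes the proof of Proposition 7.

## 6. Calculating the Effective Dimensionality

*6.1 Reduction to a Subnetwork*

Given a sample and $\alpha\in[0.9,1)$, let $A=\{i:|\theta_i|\le n^\alpha\}$. Freeze the other outputs at $x^*_j$. The *reduced network* on $A$ then has biases

$$\theta_i+\sum_{j\notin A}w_{ij}x_j^*\qquad(i\in A).$$

Condition on $A$, on the biases outside $A$, and on the columns of $W$ outside $A$. The weights within $A$ keep their distribution. The $\theta_i$ with $i\in A$ are independent and exactly uniform on $[-n^\alpha,n^\alpha]$, because $n^\alpha+n^{0.6}\le\Theta$. W.h.p. $|A|=(4\rho/w+o(1))n^\alpha$, and the new offsets are at most $C\sqrt{n\log n}\le|A|^{0.6}$. So the reduced network is again a sample with the same $\rho$.

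We may repeat this reduction any fixed number of times, using at each stage the current biases to define $A$ and $x^*$. Starting from $N$ elements, we obtain sets $A_0\supset A_1\supset\cdots$ whose sizes $n_s=|A_s|$ are of order $N^{\alpha^s}$. Suppose that every removed element satisfies

$$(2x_j^*-1)z_j\ge\log^2N. \tag{6.1}$$

Then the remaining elements obey the equations of the reduced network, with a forcing of size at most $CNe^{-\log^2N}\le1$.

*6.2 Upper Bounds*

Whenever Proposition 7 applies at a stage, the elements removed at that stage eventually satisfy (6.1) on every solution. They are therefore saturated, and we may pass to the next stage.

In cases (a) and (c), the proposition applies at every stage. Taking $s$ with $\alpha^s<a$ proves Theorem 3 and the bound on $M^+_\kappa$ in Theorem 1(a). The bound on $M_{\rm test}$ was obtained in Section 5.1.

For Theorem 2, we may pass to a subsequence along which the minimum in the statement converges, say to $\mu$. Suppose that $\mu<a<1$. At every stage with $\alpha^s\ge a$,

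$$\log\kappa\le\Big(\frac5{18}\,\frac{\mu^2}{a^2}+o(1)\Big)\frac{\log^2n_s}{\log\rho}.$$

So case (b) applies at all these stages with a single $\varepsilon$, and hence with a single $\alpha$. It follows that $M^+_\kappa\le N^a$ w.h.p.

*6.3 Lower Bounds*

In Theorem 1(b), the equality $M^-_\kappa=N$ follows from Lemma 2 and Proposition 3, applied with $\varepsilon/2$. For the test, note that w.h.p. the positive coupling weights in every row sum to $Nw/4+O(N^{0.6})$, and the negative ones to $-Nw/4+O(N^{0.6})$. Since $\Theta\le Nw/(4\rho)$, the test saturates no element.

It remains to prove the lower bound in Theorem 2. Let $0<a<\mu$, and write $a=\alpha^t$ with $\alpha\in[0.9,1)$ and $t$ an integer. Reduce $t$ times. By Proposition 3 with a small enough $\varepsilon$, the network on $A_t$ w.h.p. has a tour with $P=e^{O(\log^2N)}$ moves and $n_t^4P\le\kappa$. We choose this tour as a function of that network's parameters alone.

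We must check that the tour leaves the removed elements saturated. Let $j\in A_s\setminus A_{s+1}$. Its bias at stage $s$ exceeds $n_s^\alpha$ in absolute value. The rest of its input is $\sum_{k\in A_s}w_{jk}x_k$, where $x$ is a state of the tour completed by the frozen values.

These states depend only on the stage-$s$ biases and on the rows in $A_{s+1}$. They are therefore independent of the weights $w_{jk}$ with $k\in A_s\setminus\{j\}$. Apply Hoeffding's inequality with a union bound over $j$ and the $P$ vertices of the tour. W.h.p. the sum is at most $Cn_s^{0.6}$ in absolute value at every vertex, and by linearity along every move. Hence $(2x_j^*-1)h_j\ge n_s^\alpha/2$ throughout the tour.

Start the removed elements so that (6.1) holds, give them any admissible time constants, and modulate $A_t$ as in Lemma 2. While (6.1) holds, the forcing is at most 1, so $A_t$ follows the tour. While $A_t$ follows the tour and (6.1) holds, the inputs of the removed elements point strictly into the region (6.1). So both conditions persist for all time.

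Every element of $A_t$ swings, and therefore $M^-_\kappa\ge cN^a$. Letting $a\to\mu$ from both sides completes the proof of Theorem 2.

## 7. Conclusions

For large networks with symmetric sampling ranges, the threshold $\Theta=Nw/4$ of the interval test has an exact dynamical meaning. It separates networks that saturate almost completely under every modulation of their time constants from networks in which some modulation keeps every element switching. No finer analysis of the signs of the vector field can move it.

This is a property of the random ensemble and not of every network. If $W$ is a symmetric matrix, Hopfield's energy [8] decreases along every move, so no tour exists even when the test leaves every element ACTIVE.

Modest information about the time constants improves the test greatly. For fixed $\rho>1$, the test gives dimensionality $N$. The true value is $N^{o(1)}$ if the time constants are unmodulated, or if they vary over a range with $\log\kappa=o(\log^2N)$. Theorem 2 describes the whole transition between these extremes.

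Our results are asymptotic, and our modulation is designed with full knowledge of the network. We have not treated the critical value $\rho=1$, asymmetric sampling ranges or sparse architectures. It would also be interesting to know how much of the ladder can be climbed when the gates are driven by a second network of the same size, as in [3].

## Appendix

*A.1 Derivation of Lemma 1*

We may assume that $m$ is an integer and $m\le n$. Let $u,v\in\{0,\pm1\}^n$ have at most $s$ and at most $m$ nonzero entries, respectively. There are at most $(2n+1)^{s+m}$ such pairs. The off-diagonal part of $u^{\mathsf T}Xv$ is a sum of at most $sm$ independent, centered, bounded terms, and the diagonal part is $O(\min\{s,m\})$. By Hoeffding's inequality and a union bound, w.h.p.

$$|u^{\mathsf T}Xv|\le C_0\sqrt{sm(s+m)\log n}$$

for all $s,m,u,v$. By convexity, the bound extends to all $v$ with $\|v\|_\infty\le1$ and $\|v\|_1\le m$.

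Suppose that $s\ge1$ coordinates of $Xv$ have absolute value at least $b$, and let $u$ record their signs. Then $sb^2\le C_0^2m(s+m)\log n$. If $b^2\ge2C_0^2m\log n$, this gives $s\le2C_0^2m^2b^{-2}\log n$.

*A.2 Derivation of Lemma 4*

This is the familiar embedding of Euclidean space into $\ell_1$ by a random matrix, in the tradition of Kashin [9]. For a unit vector $u$, the quantity $\|X^{\mathsf T}u\|_1$ is a sum of $m$ independent, uniformly subgaussian variables. By comparison of the second and fourth moments, their common mean lies between positive constants $c_1$ and $C_1$. So $c_1m/2\le\|X^{\mathsf T}u\|_1\le2C_1m$, except with probability $2e^{-c_2m}$.

Take an $\eta$-net of the unit sphere with at most $(3/\eta)^k$ points, where $\eta=c_1/(16C_1)$. If $k/m$ is small enough, the bounds hold on the whole net with probability at least $1-2e^{-c_2m/2}$. Approximation by the net then gives $\|X^{\mathsf T}u\|_1\le4C_1m$ on the sphere, and consequently $\|X^{\mathsf T}u\|_1\ge c_1m/4$ on the sphere.

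Now $\|X^{\mathsf T}u\|_1$ is the support function of $X[-1,1]^m$. This set therefore contains the Euclidean ball of radius $c_1m/4$, and the lemma follows by scaling.

*A.3 Derivation of Lemma 5*

We use the floating-variable argument of Beck and Spencer [10]. Given vectors $u_a\in[-2,2]^n$, we first find signs $\epsilon_a$ with $|\sum_a\epsilon_au_a(r)|\le4r$ for every $r$.

Start from $\epsilon=0$. While $f\ge1$ of the variables lie in $(-1,1)$, move those variables along a nonzero direction that preserves the first $f-1$ sums, until one of them reaches $\pm1$. Sum $r$ stays at zero until at most $r$ variables remain. Each of these then changes by less than 2, which gives the bound.

Now pad the given vectors with zeros so that their number is a power of 2. Pair them off and apply the signs to the differences within pairs. This splits the vectors into two equal halves, whose sums are within $2r$ of half the total in coordinate $r$. Repeat within each half, and list the vectors in the resulting order.

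A group at depth $k$ has sum within $4r$ of $2^{-k}$ times the total. Every proper initial segment is a disjoint union of at most $\lceil\log_2Q\rceil$ groups, which proves the lemma.

*A.4 Derivation of the Bound on $W'$*

This is the dyadic argument for triangular truncation [11]. Order the columns by decreasing $\tau_j$. Each row of $W'$ then retains an initial segment of the corresponding row of $W$. Write each such segment as a disjoint union of dyadic intervals, with at most one interval of each length.

Let $W^{(l)}$ retain only the intervals of length $2^l$. Each row of $W^{(l)}$ uses at most one of the disjoint dyadic intervals of that length. After a permutation of the rows, $W^{(l)}$ is therefore block diagonal, and its blocks are submatrices of $W$. So $\|W^{(l)}\|\le\|W\|$, and summing over $l$ gives $\|W'\|\le(1+\log_2n)\|W\|$.
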